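\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\MP}{\mathrm{MP}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\title{Sharp Thresholds for Isospectrality\\ of Neural Networks with Additive Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piccolo and Schr\"oder found that a Gaussian bias obstructs the preservation of the singular value distribution in a random network with layers \(Y\mapsto f(WY+B)\): the two parameters governing the correlations and the outlier eigenvalue cannot be tuned to zero. We determine how far this obstruction extends. The infimum of either parameter over normalised \(L\)-Lipschitz activations is \(\exp(-(c_*+o(1))L^2)\), where \(c_*\) is an explicit function of the bias variance. For \(m\) samples and widths proportional to \(m\), this produces a sharp transition at \(L=\sqrt{(\log m)/c_*}\). Below it, every activation creates a polynomially large outlier. Above it, a slightly corrected triangle wave gives the Marchenko--Pastur law in every layer, with the largest eigenvalue at the edge. We then fix the activation and vary the law of the bias. If the support of that law has about \(\Delta t^2\) points in each of \([0,t]\) and \([-t,0]\), then the number of layers that can be kept isospectral is infinite for \(\Delta<1/(8\pi)\), exactly one for \(1/(8\pi)<\Delta<1/(4\pi)\), and zero for \(\Delta>1/(4\pi)\).
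\end{abstract}

\section{Introduction}

The singular values of the feature matrices of a neural network measure how much each layer distorts the data. It is therefore natural to look for activation functions under which their distribution, at random initialisation, does not deteriorate with depth.

Without bias such functions exist. Pennington and Worah~\cite{PW} computed the limiting spectrum of \(f(WX)\) and conjectured that every layer has the Marchenko--Pastur law if \(f\) and \(f'\) have zero Gaussian mean. Benigni and P\'ech\'e~\cite{BP} proved this for bounded activations. Fan and Wang~\cite{FW} described the passage from layer to layer for more general activations and data, and Chouard~\cite{Ch} allowed bias matrices with independent entries.

In practice each neuron adds the same bias to all samples, so that \(B\) has rank one. Adlam, Levinson and Pennington~\cite{ALP} derived self-consistent equations for one such layer. Piccolo and Schr\"oder~\cite{PS} expressed the correlations of \(f(WX+B)\) through two parameters \(\theta_{1,b}(f)\) and \(\theta_2(f)\), the first of which produces an outlier eigenvalue of the order of the width. For Gaussian bias they showed that both are positive for every non-constant \(f\), and concluded that isospectrality cannot be achieved. Their argument gives no lower bound on the parameters, and it is specific to the Gaussian law.

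In the first part of this paper we prove lower bounds with the optimal exponential rate in the Lipschitz constant of \(f\), and construct activations that match them. This identifies the slope that is needed to remove the bias from the spectrum of a deep network. In the second part we determine for which bias laws the obstruction persists. There are two thresholds, and between them one layer can be made isospectral but two cannot. We know of no earlier result on either question.

The lower bound uses the Bohr--Favard inequality~\cite{Ho}. The number \(1/(4\pi)\) is the critical density for the completeness of translates of a Gaussian, found by Ascensi~\cite{As} after work of Zalik~\cite{Za}. We borrow Ascensi's canonical product, but our problem is non-linear, since isospectrality constrains \(f\) and \(f^2\) together. To exclude outliers we adapt the barrier method of~\cite{BSS,SV,CT}.

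\section{Model and main results}

Let \(Y^{(0)}=X\in\R^{n_0\times m}\) have i.i.d.\ entries with a fixed centred sub-Gaussian law of unit variance, and set
\[
Y^{(l)}=f\Bigl(\frac{W^{(l)}Y^{(l-1)}}{\sqrt{n_{l-1}}}+B^{(l)}\Bigr)\in\R^{n_l\times m},\qquad K^{(l)}=\frac1{n_l}(Y^{(l)})^*Y^{(l)} .
\]
The weights are standard Gaussian, and \(B^{(l)}_{ij}=b^{(l)}_i\), where the \(b_i^{(l)}\) have a law \(\beta\) with finite moments of all orders. All these variables are independent. Activations are continuous and polynomially bounded. We let \(m\to\infty\) with \(m/n_l\to\gamma_l\in(0,\infty)\). ``With high probability'' means with probability tending to one.

Up to the factor \(m/n_l\), the non-zero eigenvalues of \(K^{(l)}\) are those of the matrix \(YY^*/m\) in~\cite{PS}. If \(Y^{(l)}\) had i.i.d.\ standardised entries, the empirical spectral distribution of \(K^{(l)}\) would converge to the Marchenko--Pastur law \(\MP_{\gamma_l}\). This law has mean \(1\), variance \(\gamma_l\) and right edge \((1+\sqrt{\gamma_l})^2\). All limiting spectral distributions are understood weakly in probability.

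Let \(Z\sim\mathcal N(0,1)\) and \(b\sim\beta\) be independent. We write
\[
Pf(x)=\E f(x+Z),\qquad F=Pf,\qquad v=P(f^2)-F^2 .
\]
The functions \(F\) and \(v\) are entire, and the parameters of~\cite{PS} are
\[
\theta_1(f)=\E f(Z+b)^2,\qquad \theta_{1,b}(f)=\E F(b)^2,\qquad \theta_2(f)=\E F'(b)^2 .
\]

\subsection{Gaussian bias case}

Let \(\beta=\mathcal N(0,\sigma_b^2)\) with \(\sigma_b>0\). Denote by \(\mathcal A_L\) the set of \(L\)-Lipschitz functions with \(\E f(Z+b)=0\) and \(\theta_1(f)=1\), and put
\[
c_*=\frac{\pi^2}{24}\sqrt{1+2\sigma_b^2}\;\log\frac{\sqrt{1+2\sigma_b^2}+1}{\sqrt{1+2\sigma_b^2}-1}.
\]

\begin{thm}\label{thm1}
As \(L\to\infty\),
\[
\inf_{f\in\mathcal A_L}\theta_{1,b}(f)=e^{-(c_*+o(1))L^2},\qquad \inf_{f\in\mathcal A_L}\theta_2(f)=e^{-(c_*+o(1))L^2}.
\]
\end{thm}

The order \(L^2\) is elementary, and the content of the theorem is the constant. Jensen's inequality in the Hermite polynomial expansion bounds the rate from above by \((1+\sigma_b^2)\log(1+\sigma_b^{-2})\). A sine achieves the rate \(1/2\), and a triangle wave achieves \(\pi^2/12\). At \(\sigma_b=1/2\), the value used in the multilayer experiments of~\cite{PS}, these three numbers are about \(2.01\), \(0.5\) and \(0.82\), whereas \(c_*\approx1.15\).

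The same constant governs the spectrum when the activation may depend on the dimension.

\begin{thm}\label{thm2}
Let \(L=\alpha\sqrt{\log m}\) with \(\alpha>0\) fixed.
\begin{enumerate}
\item[(i)] Suppose that \(c_*\alpha^2<1\). For every sequence \(f=f_m\in\mathcal A_L\) and every \(\epsilon>0\), with high probability
\[\lambda_{\max}(K^{(1)})\ge m^{1-c_*\alpha^2-\epsilon}.\]
The exponent \(1-c_*\alpha^2\) cannot be increased.
\item[(ii)] Suppose that \(c_*\alpha^2>1\). There are odd, real-analytic, uniformly bounded \(f_m\in\mathcal A_L\) such that, for every fixed \(l\ge1\), the matrix \(K^{(l)}\) has limiting spectral distribution \(\MP_{\gamma_l}\) and
\[\lambda_{\max}(K^{(l)})\longrightarrow(1+\sqrt{\gamma_l})^2\quad\text{in probability}.\]
\end{enumerate}
\end{thm}

\subsection{General bias case}

Now let \(f\) be independent of \(m\). We call layer \(l\) \emph{isospectral} if \(K^{(l)}/\kappa\) has limiting spectral distribution \(\MP_{\gamma_l}\) for some \(\kappa>0\). Let \(d(\beta)\) be the supremum of the \(d\ge0\) for which some activation makes layers \(1,\dots,d\) isospectral. Let \(\Lambda\) be the support of \(\beta\). We assume that the limits
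\[
\Delta_\pm=\lim_{t\to\infty}t^{-2}\,\#\{\lambda\in\Lambda:0\le\pm\lambda\le t\}\in[0,\infty]
\]
exist, and set \(\Delta=\max(\Delta_+,\Delta_-)\).

\begin{thm}\label{thm3}
For all ratios \(\gamma_0,\gamma_1,\dots\),
\[
d(\beta)=\begin{cases}\infty&\text{if }\Delta<1/(8\pi),\\ 1&\text{if }1/(8\pi)<\Delta<1/(4\pi),\\ 0&\text{if }\Delta>1/(4\pi).\end{cases}
\]
In the first two cases the value is attained by a single bounded real-analytic activation, which depends only on \(\Lambda\).
\end{thm}

A Gaussian bias has \(\Delta=\infty\), so the third case contains the impossibility asserted in~\cite{PS}. If \(\Lambda\) is a lattice, a periodic activation simply hides the bias. The theorem needs no such structure. Its first case includes every uniformly separated support, and the sets \(\{\pm\sqrt{k/\Delta}:k\in\mathbb N\}\), whose gaps tend to zero, realise all three cases.

\begin{rmk}
We do not use the quartic equation stated for the biased model in~\cite[Theorem 2.5]{PS}, and it needs a correction. By Lemma~\ref{moments}, a limiting spectral distribution of \(K^{(1)}\) has variance \(\gamma_0\theta_2^2+\gamma_1\E v(b)^2\). The quartic equation, which is the bias-free one with \(\theta_1-\theta_{1,b}=\E v(b)\) in place of \(\theta_1\), gives \(\gamma_0\theta_2^2+\gamma_1(\E v(b))^2\). These differ whenever \(v(b)\) is not constant, for example for \(f=\tanh\) with Gaussian bias. The equations of~\cite{ALP} do retain a dependence on the individual biases.
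\end{rmk}

\section{Outline of proof of Theorems~\ref{thm1}--\ref{thm3}}

The quadratic form \(\theta_{1,b}\) is diagonal in a suitably dilated basis of Hermite \emph{functions}. If it is exponentially small, then \(f\), viewed on the scale \(1/L\), has no low frequencies. Among Lipschitz functions with a given spectral gap, the triangle wave has the largest mean square. This gives the lower bound. For the upper bound we smooth a triangle wave and delete its first Hermite coefficients.

\begin{prop}[Extremal activations]\label{extremal}
Let the bias be Gaussian and \(0<c<c_*\). There are \(\delta>0\) and an odd trigonometric polynomial \(T\) of mean square one such that, for large \(L\), some odd entire \(f\in\mathcal A_L\) satisfies
\[
\sup_{x\in\R}|f(x)-T(Lx)|\le e^{-\delta L^2},\qquad \theta_{1,b}(f)+\theta_2(f)\le e^{-cL^2}.
\]
\end{prop}

The next two statements translate isospectrality into conditions on \(\Lambda\). Put \(\varepsilon_m=\sqrt{(\log m)/m}\), and call a sequence of \(m\times m\) covariance matrices \(K\) \emph{regular} if \(\max_{i,j}|K_{ij}-\delta_{ij}|=O(\varepsilon_m)\).

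\begin{prop}[Sufficient conditions]\label{suff}
Let \(f=f_m\in C^1\) satisfy \(|f|\le C\), \(|f'(x)|\le C\sqrt{\log m}\,(1+|x|)\) and \(\sup_\Lambda(|F'|+|v-1|)=O(m^{-\delta})\) for some \(\delta>0\). Then \(K^{(1)}\) has limiting spectral distribution \(\MP_{\gamma_1}\). If also \(\theta_1=1\) and \(\theta_{1,b}=O(\varepsilon_m)\), then each \(K^{(l)}\) is regular with high probability and has limiting spectral distribution \(\MP_{\gamma_l}\).
\end{prop}

\begin{prop}[Necessary conditions]\label{nec}
Let \(f\) be fixed. If layer \(1\) is isospectral, then \(F'=0\) on \(\Lambda\), and \(v\) is a positive constant on \(\Lambda\). If layers \(1\) and \(2\) are isospectral, then also \(F=0\) on \(\Lambda\).
\end{prop}

The condition \(F=0\) appears because the next weight matrix turns non-zero row means into an additional Gaussian bias. One layer thus forces zeros of \(F'\) on \(\Lambda\), and two layers force double zeros of \(F\). This explains the factor two between the thresholds. It remains to show that the quadratic condition on \(v\) does not lower them. We do so by modulating the amplitude of a fast chirp \(\cos(\tau x^2)\).

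\begin{prop}[Non-linear interpolation]\label{interp}
If \(\Delta<1/(4\pi)\), there is a bounded real-analytic \(f\) with \(|f'(x)|\le C(1+|x|)\) such that \(F'=0\) and \(v=1\) on \(\Lambda\). If \(\Delta<1/(8\pi)\), one can also have \(F=0\) on \(\Lambda\).
\end{prop}

Finally, the following lemma controls the largest eigenvalue while tolerating a growing Lipschitz constant.

\begin{lem}\label{barrier}
Let \(y_1,\dots,y_n\) be i.i.d.\ copies of \(y\in\R^m\), with \(m/n\to\gamma\in(0,\infty)\). Suppose that \(\|\E yy^*\|\le\kappa_m\), where \(\kappa_m\to1\), and that for every positive semidefinite \(A\),
\begin{equation}\label{tail}
\sqrt{y^*Ay}\le\sqrt{\kappa_m\Tr A}+m^{1/16}\|A\|^{1/2}
\end{equation}
with probability at least \(1-m^{-2}\). Then \(\lambda_{\max}(n^{-1}\sum_i y_iy_i^*)\le(1+\sqrt\gamma)^2+o(1)\) with high probability.
\end{lem}

Complete proofs are given in the appendices.

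\section{Conclusion}

A Gaussian bias rules out isospectrality for every fixed activation. An activation of slope just above \(\sqrt{(\log m)/c_*}\) restores both the Marchenko--Pastur law and its right edge, and a slope smaller by a constant factor does not suffice. For other bias laws the obstruction is decided by the quadratic density of the support. We have treated Gaussian weights and fixed depth, and we have not settled the critical values \(c_*\alpha^2=1\) and \(\Delta\in\{1/(8\pi),1/(4\pi)\}\).

\appendix

\section{Proof of Theorem~\ref{thm1}}

In all proofs, the positive constants \(C\) and \(\delta\) may change from line to line.

\subsection{Diagonalisation}

Let \(\psi_j\) be the orthonormal Hermite functions in \(L^2(\R)\), with \(\psi_0(x)=\pi^{-1/4}e^{-x^2/2}\). They are uniformly bounded, and \(\psi_j'\) and \(x\psi_j\) are combinations of \(\psi_{j\pm1}\) with coefficients \(O(\sqrt{j+1})\). Mehler's formula states that, for \(0<r<1\),
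\begin{equation}\label{mehler}
\sum_{j\ge0}r^j\psi_j(x)\psi_j(y)=\frac1{\sqrt{\pi(1-r^2)}}\exp\Bigl(-\frac{(1+r^2)(x^2+y^2)-4rxy}{2(1-r^2)}\Bigr).
\end{equation}
Put \(s=(1+2\sigma_b^2)^{1/4}\), \(r=(s^2-1)/(s^2+1)\) and \(e_j(x)=s^{-1/2}\psi_j(x/s)\). With \(Z'\) an independent copy of \(Z\), we have \(\theta_{1,b}(f)=\E f(Z+b)f(Z'+b)\). The pair \((Z+b,Z'+b)\) has density
\[
\frac1{2\pi s^2}\exp\Bigl(-\frac{(1+\sigma_b^2)(x^2+y^2)-2\sigma_b^2xy}{2s^4}\Bigr)=\frac1{\sqrt\pi(s^2+1)}\sum_j r^je_j(x)e_j(y).
\]
If \(|f(x)|\le A(1+|x|)\), then \(\langle f,e_j\rangle=\int fe_j\,dx=O(A(1+j))\) by Cauchy--Schwarz. We may therefore integrate term by term, which gives
\begin{equation}\label{diag}
\theta_{1,b}(f)=\frac1{\sqrt\pi(s^2+1)}\sum_{j\ge0}r^j\langle f,e_j\rangle^2 .
\end{equation}
Set \(k(\omega)=s^2\omega^2L^2/2\) and \(\omega_*=\pi/\sqrt{12}\), so that \(r^{k(\omega_*)}=e^{-c_*L^2}\).

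\subsection{The lower bound}

Let \(\mathcal S_\omega\) be the set of Schwartz functions whose Fourier transform is supported in \((-\omega,\omega)\). A bounded function \(h\) has \emph{gap} \(\omega\) if \(\int h\chi=0\) for all \(\chi\in\mathcal S_\omega\). The Bohr--Favard inequality~\cite{Ho} states that a bounded function \(g\) with gap \(\omega\) and \(1\)-Lipschitz derivative satisfies \(|g|\le\pi^2/(8\omega^2)\). We need a mean-square consequence. For periodic functions, bounds of this type go back to Taikov~\cite{Ta}.

\begin{lem}\label{gap}
If \(h\) is real, bounded and \(1\)-Lipschitz and has gap \(\omega\), then \(\int_0^Nh^2\le N\omega_*^2/\omega^2+C_\omega\) for all \(N>0\).
\end{lem}

\begin{proof}
Take a real \(\chi\in\mathcal S_\omega\) with \(\int\chi=1\). Let \(g\) be the convolution of \(h\) with the integrable function \(1_{\{t>0\}}-\int_{-\infty}^t\chi\). Then \(g\) is bounded, has gap \(\omega\), and satisfies \(g'=h-\chi*h=h\). Hence \(|g|\le M:=\pi^2/(8\omega^2)\). Taylor's formula at the points \(t\pm h(t)\) improves this to \(|g(t)|\le M-h(t)^2/2\). Thus
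\[
\int_0^Nh^2=[gh]_0^N-\int_0^Ngh'\le2M\sqrt{2M}+MN-\frac12\int_0^Nh^2 ,
\]
and \(2M/3=\omega_*^2/\omega^2\).
\end{proof}

For \(f\in\mathcal A_L\), the Gaussian Poincar\'e inequality gives \(\theta_{1,b}=\Var F(b)\le\sigma_b^2\theta_2\). It therefore suffices to bound \(\theta_{1,b}\) from below. Suppose, for a contradiction, that along a sequence \(L\to\infty\) there are \(f\in\mathcal A_L\) with \(\theta_{1,b}(f)\le r^{k(\omega_2)}\), where \(\omega_2>\omega_*\). Fix \(\omega_*<\omega<\omega_1<\omega_2\). The normalisation gives \(|f(x)|\le CL(1+|x|)\).

\emph{Step 1: low frequencies are absent.} By~\eqref{diag}, \(|\langle f,e_j\rangle|\le Ce^{-\delta L^2}\) for \(j\le k(\omega_1)\). The generating function of the Hermite polynomials gives
\[
e_0(x)e^{i\xi x}=e^{-s^2\xi^2/4}\sum_j\frac{(is\xi/\sqrt2)^j}{\sqrt{j!}}\,e_j(x).
\]
The squared moduli of these coefficients are Poisson probabilities with mean \(s^2\xi^2/2\). For \(|\xi|\le\omega L\) the mean is at most \(k(\omega)\), so the coefficients with \(j>k(\omega_1)\) are \(O(e^{-\delta j})\). Since \(\langle f,e_j\rangle=O(L(1+j))\) for all \(j\), we obtain
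\begin{equation}\label{low}
\sup_{|\xi|\le\omega L}\Bigl|\int f(x)e_0(x)e^{i\xi x}\,dx\Bigr|\le Ce^{-\delta L^2}.
\end{equation}

\emph{Step 2: rescaling.} Let \(|x_0|\le D_L:=3\sqrt{(1+\sigma_b^2)\log L}\), and put
\[h_L(t)=f(x_0+t/L),\qquad \rho(t)=e_0(x_0+t/L)/e_0(x_0).\]
Fix \(\chi\in\mathcal S_\omega\). Since \(1/e_0(x_0)\le L^C\), Fourier inversion and~\eqref{low} give \(\int h_L\rho\chi\to0\). Moreover, \(\rho=1+o(1)\) for \(|t|\le\sqrt L\) and \(\rho\le L^C\) everywhere, so \(\int(1+|t|)|\rho-1||\chi|\to0\). Both limits are uniform in \(x_0\). Choosing \(\int\chi=1\) and using \(|h_L(t)-f(x_0)|\le|t|\), we find that
\begin{equation}\label{bdd}
|f|\le C\quad\text{on }[-D_L,D_L].
\end{equation}
If \(x_0=x_0(L)\) stays bounded, the functions \(h_L\) are thus precompact for locally uniform convergence. Every limit is bounded and \(1\)-Lipschitz and has gap \(\omega\). By Lemma~\ref{gap}, for fixed \(D\) and \(N\),
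\[
\limsup_{L\to\infty}\ \sup_{|x_0|\le D}\ \frac LN\int_{x_0}^{x_0+N/L}f^2\le\frac{\omega_*^2}{\omega^2}+\frac{C_\omega}N .
\]

\emph{Step 3: averaging.} Let \(V=Z+b\). Cover \([-D,D]\) by consecutive intervals of length \(N/L\). On each of them the density of \(V\) is constant up to a factor \(1+o(1)\). For \(D<|V|\le D_L\) use~\eqref{bdd}. The event \(|V|>D_L\) contributes \(o(1)\) to \(\E f(V)^2\), because \(|f(x)|\le CL(1+|x|)\). Hence
\[
1=\E f(V)^2\le\frac{\omega_*^2}{\omega^2}+\frac{C_\omega}N+C\,\mathbf P(|V|>D)+o(1).
\]
This is false for large \(N\) and \(D\), which proves the lower bounds in Theorem~\ref{thm1}. The upper bounds follow from Proposition~\ref{extremal}.

\subsection{Proof of Proposition~\ref{extremal}}

Choose \(\omega_1<\omega<\omega_*\) with \(\omega_1>\omega_*\sqrt{c/c_*}\). The odd triangle wave with slopes \(\pm1\) and period \(2\pi/\omega\) has mean square \(\omega_*^2/\omega^2>1\). Its Fej\'er means are \(1\)-Lipschitz and converge to it uniformly. Normalising one of them gives a finite sum \(T(t)=\sum_{p\ge1}t_p\sin(p\omega t)\) with mean square one and \(\|T'\|_\infty<1\). Put \(T_L(x)=T(Lx)\) and
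\[
f_0=T_L-\sum_{j<k(\omega_1)}\langle T_L,e_j\rangle e_j .
\]
This function is odd and entire. The Hermite functions are eigenfunctions of the Fourier transform, so
\[|\langle T_L,e_j\rangle|\le C\sup_{p\ge1}|\psi_j(sp\omega L)|\le C.\]
On the diagonal, \eqref{mehler} gives \(\psi_j(x)^2\le C_\varrho\,\varrho^{-j}e^{-x^2(1-\varrho)/(1+\varrho)}\) for every \(0<\varrho<1\). Fix \(\varrho\) close to one. Then this bound is \(O(e^{-\delta L^2})\) for \(j<k(\omega_1)\) and \(x^2\ge2k(\omega)\). Thus \(f_0-T_L\) and its derivative are \(O(e^{-\delta L^2})\), uniformly on \(\R\).

All frequencies of \(T_L^2-1\) have modulus at least \(\omega L\), so \(\theta_1(f_0)=1+O(e^{-\delta L^2})\). Hence \(f=f_0/\sqrt{\theta_1(f_0)}\) belongs to \(\mathcal A_L\) for large \(L\) and is exponentially close to \(T_L\).

The coefficients \(\langle f,e_j\rangle\) are bounded and vanish for \(j<k(\omega_1)\). The coefficients \(\langle f',e_j\rangle=-\langle f,e_j'\rangle\) are \(O(\sqrt{j+1})\) and vanish for \(j<k(\omega_1)-1\). Since \(\theta_2(f)=\theta_{1,b}(f')\), formula~\eqref{diag} yields \(\theta_{1,b}+\theta_2\le CL^2r^{k(\omega_1)}\le e^{-cL^2}\). \qed

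\section{Proof of Theorem~\ref{thm2}}

Conditionally on the previous layer, with Gram matrix \(K\), a layer \(Y\in\R^{n\times m}\) has i.i.d.\ rows \(y=f(g+b\one)\), where \(g\sim\mathcal N(0,K)\). Let \(R\) be the correlation matrix of \(g\). With \(H_k\) the orthonormal Hermite polynomials for the law of \(Z\), put \(a_k(t,x)=\E f(x+\sqrt tZ)H_k(Z)\). Then \(a_k(1,x)=F^{(k)}(x)/\sqrt{k!}\). Given \(b\), the mean and covariance of \(y\) are
\begin{equation}\label{cov}
\mu_j(b)=a_0(K_{jj},b),\qquad \Sigma_{ij}(b)=\sum_{k\ge1}a_k(K_{ii},b)\,a_k(K_{jj},b)\,R_{ij}^k .
\end{equation}
We write \(\tilde y=y-\mu(b)\), and \(\tilde Y\) for the matrix of these centred rows.

We use two standard facts. First, with high probability \(K^{(0)}\) is regular and has bounded norm. Second, the limiting spectral distribution of \(Y^*Y/n\) is unaffected by perturbations of \(Y\) of bounded rank or of Frobenius norm \(o(m)\), by interlacing and the Hoffman--Wielandt inequality.

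\subsection{Proof of Proposition~\ref{suff}}

Let \(K\) be regular. Since \(f\) is bounded, differentiating the Gaussian density shows that \(a_0(t,x)\), \(a_1(t,x)\) and \(\E f(x+\sqrt tZ)^2\) are Lipschitz in \(t\in[1/2,2]\), uniformly in \(x\) and \(m\). By~\eqref{cov}, uniformly in \(b\in\Lambda\) and \(i\ne j\),
\[
\mu_j=F(b)+O(\varepsilon_m),\qquad\Sigma_{jj}=v(b)+O(\varepsilon_m),\qquad\Sigma_{ij}=O(m^{-2\delta}\varepsilon_m+\varepsilon_m^2).
\]
It follows that \(\|\Sigma(b)-I\|_F^2=o(m)\). For real symmetric \(A\) with \(\|A\|\le1\), we therefore have \(\E[\tilde y^*A\tilde y\mid b]=\Tr A+o(m)\). The Poincar\'e inequality and \(\|K\|=O(m\varepsilon_m)\) give
\[
\Var(\tilde y^*A\tilde y\mid b)\le4\|K\|\,\E\bigl[|\tilde y|^2\max_jf'(g_j+b)^2\bigm| b\bigr]\le Cm^{3/2}(\log m)^3(1+b^2).
\]
So \((\tilde y^*A\tilde y-\Tr A)/m\to0\) in probability. By linearity and symmetrisation, this holds for all sequences of complex matrices of bounded norm. By~\cite[Theorem 2.1]{Ya}, that property implies that \(\tilde Y^*\tilde Y/n\) has the Marchenko--Pastur limit. The matrix \(Y-\tilde Y\) has rank at most one up to entries of size \(O(\varepsilon_m)\), so \(Y^*Y/n\) has the same limit.

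The diagonal entries of \(\E yy^*\) are \(\theta_1+O(\varepsilon_m)\), and the others are \(\theta_{1,b}+O(\varepsilon_m)\). Under the additional hypotheses, Hoeffding's inequality and a union bound show that \(Y^*Y/n\) is regular with high probability. Induction on the layer completes the proof. \qed

\subsection{The lower bound on the outlier}

Condition on \(X\), with \(K=K^{(0)}\) regular and of bounded norm. Let \(\bar y_i\) be the average of row \(i\) of \(Y^{(1)}\). Testing on the constant vector gives
\[\lambda_{\max}(K^{(1)})\ge\frac m{n_1}\sum_i\bar y_i^2 .\]
Given \(b_i\), the variable \(\bar y_i\) has mean \(F(b_i)+O(L\varepsilon_m)\). By the Poincar\'e inequality its variance is at most \(L^2\|K\|/m\). Hence \(\E\sum_i(\bar y_i-F(b_i))^2=O(\log^2m)\).

The i.i.d.\ variables \(F(b_i)^21_{\{|b_i|\le\log m\}}\) are \(O(\log^3m)\) and have mean \(\theta_{1,b}-O(m^{-2})\). By Theorem~\ref{thm1}, \(n_1\theta_{1,b}\ge m^{1-c_*\alpha^2-o(1)}\). When \(c_*\alpha^2<1\), Chebyshev's inequality therefore gives \(\sum_iF(b_i)^2\ge n_1\theta_{1,b}/2\) with high probability. Together with the previous estimate, this proves the inequality in (i).

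\subsection{The matching construction}

Take \(f\) from Proposition~\ref{extremal}, with \(c<c_*\) and \(L=\alpha\sqrt{\log m}\). Uniformly in \(t\in[1/2,2]\) and \(x\in\R\),
\begin{equation}\label{flat}
|a_0|+|a_1|+|a_2|+|\partial_ta_0|+\bigl|\E f(x+\sqrt tZ)^2-1\bigr|=O(m^{-\delta}).
\end{equation}
Indeed, each term integrates \(f\) or \(f^2-1\) against a Gaussian density times a polynomial. Up to a uniform error \(O(e^{-\delta L^2})\), these two functions are \(T_L\) and \(T_L^2-1\), whose frequencies have modulus at least \(\omega L\).

Let \(K\) be regular with \(\|K\|=O(1)\). The term \(k=1\) in~\eqref{cov} has operator norm \(O(m^{-2\delta})\). The remainder has diagonal entries \(1+o(1)\) and off-diagonal entries \(O(m^{-2\delta}\varepsilon_m^2+\varepsilon_m^3)=o(1/m)\). So \(\kappa_m:=\sup_b\|\Sigma(b)\|\to1\).

Given \(b\), the variable \(\sqrt{\tilde y^*A\tilde y}\) has mean at most \(\sqrt{\kappa_m\Tr A}\). It is an \(L\sqrt{\|K\|\|A\|}\)-Lipschitz function of a standard Gaussian vector, so Gaussian concentration gives~\eqref{tail}. Also, \(\mu_j(b)=F(b)+O(m^{-\delta}\varepsilon_m)\) by~\eqref{flat}. Lemma~\ref{barrier} and this estimate give, respectively,
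\begin{equation}\label{two}
n^{-1/2}\|\tilde Y\|\le1+\sqrt{m/n}+o(1)\ \text{ with high probability},\qquad n^{-1}\E\|Y-\tilde Y\|_F^2\le2m^{1-c\alpha^2}+o(1).
\end{equation}
Taking \(K=K^{(0)}\) and \(c\) close to \(c_*\) shows that the exponent in (i) is optimal.

For (ii), choose \(c\) with \(c\alpha^2>1\). By~\eqref{flat} and Proposition~\ref{suff}, every \(K^{(l)}\) is regular with high probability and has limit \(\MP_{\gamma_l}\). If \(\|K^{(l-1)}\|=O(1)\) with high probability, then~\eqref{two} gives \(\|K^{(l)}\|\le(1+\sqrt{\gamma_l})^2+o(1)\) with high probability. By induction this holds for all \(l\). The reverse inequality follows from the limiting distribution. \qed

\section{Proof of Theorem~\ref{thm3}}

\subsection{Derivation of the thresholds}

Propositions~\ref{interp} and~\ref{suff} give \(d(\beta)\ge1\) for \(\Delta<1/(4\pi)\). For \(\Delta<1/(8\pi)\) they give \(d(\beta)=\infty\), since then \(\theta_1=1\) and \(\theta_{1,b}=0\).

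Conversely, suppose that layers \(1,\dots,p\) are isospectral, where \(p\in\{1,2\}\). Let \(G=F'\) if \(p=1\), and \(G=F\) if \(p=2\). By Proposition~\ref{nec}, \(G\) vanishes to order \(p\) on \(\Lambda\), and \(f\) is not constant. The numbers \(F^{(k)}(0)/\sqrt{k!}\) are the Hermite coefficients of \(f\), so \(G\not\equiv0\). In particular, \(\Lambda\) has no finite accumulation point.

The Gaussian integral defining \(F\) gives \(|G(x+iy)|\le C(1+|x|+|y|)^Ce^{y^2/2}\). Hence \(H(\zeta)=e^{\zeta/4}G(\pm\sqrt\zeta)\) satisfies \(\log|H(\zeta)|\le|\zeta|/4+C\log(2+|\zeta|)\) on \(\{\Re\zeta\ge0,\ |\zeta|\ge1\}\). Let \(N(t)\) count its zeros in \((1,t]\) with multiplicity. Carleman's formula~\cite[Chapter V]{Le} yields
\[
\int_1^D\frac{N(t)}{t^2}\,dt\le\frac1{2\pi}\int_1^D\Bigl(\frac1{t^2}-\frac1{D^2}\Bigr)\log|H(it)H(-it)|\,dt+O(1)\le\frac{\log D}{4\pi}+O(1).
\]
Since \(\liminf N(t)/t\ge p\Delta_\pm\), we conclude that \(p\Delta\le1/(4\pi)\). This proves the theorem, given Propositions~\ref{nec} and~\ref{interp}.

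\subsection{Proof of Proposition~\ref{nec}}

\begin{lem}\label{moments}
Let \(K=R\) be correlation matrices with \(\max_{i\ne j}|R_{ij}|\to0\), \(m^{-1}\Tr R^2\to1+\gamma'\) and \(\Tr R^3=O(m)\). Let \(m/n\to\gamma\). The expected spectral distribution of \(S=\tilde Y^*\tilde Y/n\) has mean \(\E v(b)\) and bounded third moment, and its variance tends to \(\gamma'\theta_2^2+\gamma\E v(b)^2\).
\end{lem}

\begin{proof}
By~\eqref{cov}, \(\bar\Sigma:=\E\tilde y\tilde y^*=\sum_{k\ge1}\E[a_k(1,b)^2]\,R^{\circ k}\), where \(\circ\) is the entrywise product. Its diagonal entries are \(\E v(b)\), and the others are \((\theta_2+o(1))R_{ij}\). The Hermite expansion of \((f-F(b))^2\) gives \(\E\tilde y_i^2\tilde y_j^2=\E v(b)^2+O(|R_{ij}|)\). Therefore
\[
\frac1m\E\Tr S^2=\frac{\E|\tilde y|^4}{mn}+\frac{n-1}{mn}\Tr\bar\Sigma^2\longrightarrow\gamma\E v(b)^2+(\E v(b))^2+\gamma'\theta_2^2 .
\]
Entrywise multiplication by \(R\) is a contraction in the Frobenius norm and, by Schur's theorem, in the operator norm. By interpolation it is a contraction in the Schatten \(3\)-norm, so \(\Tr\bar\Sigma^3=O(m)\). Finally,
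\[
\E\Tr S^3\le n^{-2}\E|\tilde y|^6+3n^{-1}\E\bigl[|\tilde y|^2\,\tilde y^*\bar\Sigma\tilde y\bigr]+\Tr\bar\Sigma^3=O(m),
\]
because the middle expectation is at most \(\E|\tilde y|^3|\bar\Sigma\tilde y|\le(\E|\tilde y|^6\,\Tr\bar\Sigma^3)^{1/2}=O(m^2)\).
\end{proof}

Suppose that \(\gamma'>0\) and that \(S/\kappa\) has limit \(\MP_\gamma\). The third moment bound forces convergence of the first two moments. Thus
\begin{equation}\label{rigid}
\E v(b)=\kappa,\qquad \gamma'\theta_2^2+\gamma\Var v(b)=0 .
\end{equation}
By continuity, \(F'=0\) and \(v=\kappa\) on the support of the bias. This conclusion also holds for random \(R\), if the two limits in the hypothesis hold in probability and \(m^{-1}\Tr R^3\) is tight. Indeed, Markov's inequality lets us select realisations of \(R\) that satisfy the hypotheses and along which \(S/\kappa\) still has limit \(\MP_\gamma\).

We also need to modify the input of a layer. For a centred Gaussian pair \((g,g')\), the quantity \(\E|f(g+b)-f(g'+b)|^2\) is continuous in the covariance and vanishes when \(g=g'\). For bounded variances and every \(\epsilon>0\), it is therefore at most \(\epsilon+C_\epsilon\E(g-g')^2\). So two inputs with columns of length \(O(\sqrt m)\), at Frobenius distance \(o(m)\), produce outputs at Frobenius distance \(o(m)\) in probability.

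\emph{First layer.} By the last observation, we may rescale the columns of \(X\) to length \(\sqrt{n_0}\). The resulting \(R\) has bounded norm with high probability and limit \(\MP_{\gamma_0}\), so it satisfies the hypotheses with \(\gamma'=\gamma_0\). The output is \(q\one^*+\tilde Y\) with \(q=(F(b_i))_i\). Now~\eqref{rigid} proves the first claim.

\emph{Second layer.} Suppose that both layers are isospectral and \(\theta_{1,b}>0\). Given \(X\), the rows of the first layer are i.i.d.\ and their entries have bounded moments of all orders. High moment estimates and a union bound show that, with high probability and uniformly in \(i,j\),
\[
S_{ij}=\kappa\delta_{ij}+o(1),\qquad(q^*\tilde Y)_j=o(n_1),\qquad|q|^2/n_1=\theta_{1,b}+o(1),
\]
and that the columns of \(Y^{(1)}\) have length \(O(\sqrt m)\). Let \(e=q/|q|\), and let \(U\) be \((I-ee^*)\tilde Y\) with its columns rescaled to length \(\sqrt{n_1}\). The rescaling factors are \(\kappa^{-1/2}+o(1)\). We may therefore replace the input of the second layer by
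\[\sqrt{n_1\theta_{1,b}}\;e\one^*+\sqrt\kappa\,U .\]

The correlation matrix \(R'=U^*U/n_1\) has off-diagonal entries \(o(1)\) and limit \(\MP_{\gamma_1}\), and \(\Tr R'^3\le C\Tr S^3\). It thus satisfies the hypotheses with \(\gamma'=\gamma_1\). Since \(e^*U=0\), the rows of the second layer now have the form
\[
f\bigl(\sqrt\kappa\,g+(b+\sqrt{\theta_{1,b}}\,Z)\one\bigr),
\]
with \(g\sim\mathcal N(0,R')\), \(b\) and \(Z\) independent. This is a layer with activation \(h=f(\sqrt\kappa\,\cdot)\) and a bias whose support is \(\R\). By~\eqref{rigid}, \((Ph)'\equiv0\). So \(f\) is constant, contradicting \(\kappa>0\). Hence \(\theta_{1,b}=0\), that is, \(F=0\) on \(\Lambda\). \qed

\subsection{Proof of Proposition~\ref{interp}}

Let \(p\in\{1,2\}\) satisfy \(p\pi\Delta<1/4\). By adding points to \(\Lambda\), we may assume that \(\Delta_+=\Delta_-=\Delta>0\), with the inequality still valid. The set \(\Lambda\cup i\Lambda\) has an angular density, and the inverse squares of its non-zero points sum to zero over every centred disc. By Levin's theorem~\cite[Chapter II]{Le}, applied as in~\cite[Section 2]{As}, its canonical product has completely regular growth with indicator \(\pi\Delta|\sin2\vartheta|\). Let \(Q\) be the \(p\)-th power of this product. Thus \(Q\) vanishes exactly on \(\Lambda\cup i\Lambda\), to order \(p\), and for \(z=x+iy\),
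\[
\log|Q(z)|\le2p\pi\Delta|xy|+o(|z|^2)\qquad(|z|\to\infty),
\]
with asymptotic equality in closed sectors that avoid the two axes.

Fix \(a>0\) with \(p\pi\Delta<1/4-a\). Fix \(0<\eta\le\min(a,1/100)\) smaller than the modulus of every non-zero point of \(\Lambda\). Put
\[
\Omega=\{z:|y|<\eta\sqrt{1+x^2}\},\qquad\|\Phi\|_t=\sup_{z\in\Omega}e^{tx^2}|\Phi(z)| ,
\]
and define \(\Omega'\) in the same way with \(\eta/2\). Then
\begin{equation}\label{Q}
|Q|\le Ce^{x^2/100}\ \text{ on }\Omega,\qquad |Q|\ge\delta\ \text{ on }\overline\Omega\setminus\Omega' .
\end{equation}
Let \(\mathcal B\) be the real Banach algebra of functions that are holomorphic in \(\Omega\) and real on \(\R\), with \(\|\cdot\|_0<\infty\). Let \(\mathcal D\) be the space of entire functions that are real on \(\R\), with \(\|\cdot\|_{1/3}<\infty\). We first solve the linear problem.

\begin{lem}\label{linear}
There is a linear map \(\mathcal I\colon\mathcal D\to\mathcal B\) such that \(P\mathcal I\Phi-\Phi\) vanishes to order \(p\) on \(\Lambda\). With \(\mathcal J\Phi(z)=\int_{-\infty}^z\mathcal I\Phi\), it satisfies
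\[
\|\mathcal I\Phi\|_0+\|\mathcal J\Phi\|_0+\|P\mathcal J\Phi\|_{1/5}\le C\|\Phi\|_{1/3}.
\]
\end{lem}

\begin{proof}
We begin by inverting \(P\). Let \(G\) be entire with \(|G|\le C(1+|z|)^j(1+|Q|)\) for a fixed \(j\). Then \(\Psi_G=e^{-z^2/4}G\) satisfies \(|\Psi_G|\le Ce^{-ax^2+(1/2-a)y^2}\) on \(\mathbb C\), and \(\|\Psi_G\|_{1/5}\le C\) by~\eqref{Q}. The function \(u_G(z)=\E\Psi_G(z+iZ)\) is entire, and a Gaussian integration gives
\[|u_G(z)|\le Ce^{-ax^2+y^2/(4a)}.\]
Since \(\eta\le a\), we get \(\|u_G\|_{a/2}\le C\). The law of \(Z'+iZ\) is rotation invariant, so the mean value property gives \(Pu_G=\Psi_G\).

Now let \(\|\Phi\|_{1/3}\le1\). For \(O\in\{\Omega,\Omega'\}\) and \(z\notin\partial O\), define
\[
G(z)=\frac{Q(z)}{2\pi i}\int_{\partial O}\frac{\Phi(\zeta)e^{\zeta^2/4}}{Q(\zeta)(z-\zeta)}\,d\zeta+1_{\{z\in O\}}\Phi(z)e^{z^2/4},
\]
with \(\partial O\) positively oriented. By~\eqref{Q}, \(\Phi(\zeta)e^{\zeta^2/4}/Q(\zeta)\) is bounded by \(Ce^{-(\Re\zeta)^2/12}\) on \(\overline\Omega\setminus\Omega'\). The residue theorem shows that the two definitions agree, so \(G\) is entire. Every \(z\) is at distance at least \(\delta\) from one of the two contours, so \(|G|\le C(1+|Q|)\). On \(\Omega\), the difference \(\Psi_G-\Phi\) is a holomorphic multiple of \(Q\). It therefore vanishes to order \(p\) on \(\Lambda\).

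The non-zero function \(Q(x)e^{-x^2/4}\) has Gaussian decay, so one of its moments, say the \(j\)-th, is non-zero. By subtracting a bounded multiple of \(z^jQ\) from \(G\), we arrange that \(\int_\R\Psi_G=0\). This preserves the interpolation property and the linearity in \(\Phi\). Set \(\mathcal I\Phi=u_G\). The first two bounds follow from \(\|u_G\|_{a/2}\le C\). Moreover,
\[P\mathcal J\Phi(z)=\int_{-\infty}^z\Psi_G=-\int_z^{+\infty}\Psi_G .\]
Integrating along the horizontal ray that leads away from the imaginary axis, which stays in \(\Omega\), gives the third bound. Finally, replacing \(u_G(z)\) by \(\frac12(u_G(z)+\overline{u_G(\bar z)})\) makes it real on \(\R\) and preserves all these properties.
\end{proof}

\begin{lem}\label{chirp}
For all large \(\tau\) and all \(h\in\mathcal B\), the function \(\Phi=P(h\cos(\tau x^2))\) satisfies
\[\|\Phi\|_{1/3}+\|\Phi'\|_{1/3}\le C\tau^{-1/2}\|h\|_0 .\]
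\end{lem}

\begin{proof}
In \(\int_\R h(\zeta)e^{\pm i\tau\zeta^2}e^{-(\zeta-z)^2/2}\,d\zeta\), rotate the contour to the line \(\zeta=(1\pm i\eta)t\), which lies in \(\Omega\). For every \(z\in\mathbb C\), this gives
\[
|\Phi(z)|\le C\|h\|_0\,e^{-\Re(z^2)/2}\int_\R e^{-2\eta\tau t^2+2|t||z|}\,dt\le\frac{C\|h\|_0}{\sqrt\tau}\exp\Bigl(-\frac{\Re(z^2)}2+\frac{|z|^2}{2\eta\tau}\Bigr).
\]
For large \(\tau\), the exponential is at most \(Ce^{-2x^2/5}\) within distance one of \(\Omega\). Cauchy's estimate handles \(\Phi'\).
\end{proof}

We now construct the activation. For \(u,w\in\mathcal B\) with \(\|u\|_0,\|w\|_0\le1/4\), put
\[
A=\sqrt{2(1+u-w^2)},\qquad f(x)=w(x)+A(x)\cos(\tau x^2).
\]
The map \((u,w)\mapsto A\in\mathcal B\) is bounded and Lipschitz. The function \(f\) is bounded and real-analytic on \(\R\), and \(|f'(x)|\le C_\tau(1+|x|)\) by Cauchy's estimate. Expanding the square gives
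\[
F=Pw+\Phi_1,\qquad P(f^2)=1+Pu+\Phi_2,
\]
where
\[
\Phi_1=P\bigl(A\cos(\tau x^2)\bigr),\qquad\Phi_2=P\bigl(\tfrac12A^2\cos(2\tau x^2)+2wA\cos(\tau x^2)\bigr).
\]
By Lemma~\ref{chirp}, the maps from \((u,w)\) to \(\Phi_1,\Phi_1',\Phi_2\in\mathcal D\) have size and Lipschitz constant \(O(\tau^{-1/2})\). Consider the map
\[
(u,w)\longmapsto\begin{cases}\bigl(-\mathcal I\Phi_2,\ -\mathcal I\Phi_1\bigr)&\text{if }p=2,\\[2pt] \bigl(\mathcal I[(\Phi_1-P\mathcal J\Phi_1')^2-\Phi_2],\ -\mathcal J\Phi_1'\bigr)&\text{if }p=1.\end{cases}
\]
By Lemma~\ref{linear} and the inequality \(\|\Psi\Psi'\|_{1/3}\le\|\Psi\|_{1/5}\|\Psi'\|_{1/5}\), valid for any two functions \(\Psi,\Psi'\), it is a contraction of our closed ball into itself when \(\tau\) is large. Take its fixed point.

If \(p=2\), then \(F=\Phi_1-P\mathcal I\Phi_1\) vanishes to order two on \(\Lambda\), and \(P(f^2)=1\) there. If \(p=1\), then \(F=\Phi_1-P\mathcal J\Phi_1'\). So \(F'=\Phi_1'-P\mathcal I\Phi_1'\) vanishes on \(\Lambda\), and \(P(f^2)=1+F^2\) there. In both cases \(v=1\) on \(\Lambda\). \qed

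\section{Bound on the largest eigenvalue}

The following argument uses the moving barrier of~\cite{BSS,SV} and a simplified form of the regularity shifts of Chafa\"\i{} and Tikhomirov~\cite{CT}. Their theorem assumes tail bounds that are uniform in the dimension, so it does not apply directly under~\eqref{tail}.

\begin{proof}[Proof of Lemma~\ref{barrier}]
Put \(\phi=\sqrt\gamma/(1+\sqrt\gamma)\). Fix \(\epsilon>0\) with \(\phi+2\epsilon<1\), and let \(h=(1+\epsilon)/(1-\phi-2\epsilon)\). Write \(S_i=\sum_{j\le i}y_jy_j^*\). Starting from \(u_0=m/\phi\), we construct numbers \(u_i>\lambda_{\max}(S_i)\), depending only on \(y_1,\dots,y_i\), such that
\begin{equation}\label{inv}
\Tr(u_i-S_i)^{-2}\le m^{-3/4}.
\end{equation}
Let \(\phi_i=\Tr(u_i-S_i)^{-1}\), so that \(\phi_0=\phi\).

At step \(i\), stop if \(\phi_i>\phi+\epsilon\). Otherwise put \(G=(u_i+h-S_i)^{-1}\), \(y=y_{i+1}\) and
\[
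\zeta_i=\frac{\min(y^*G^2y,\,4m^{-5/8})}{1-\phi-2\epsilon}-h\Tr G^2 .
\]
For large \(m\), the conditional mean of \(\zeta_i\) given the past is non-positive, and \(|\zeta_i|\le Cm^{-5/8}\). Next, stop if~\eqref{tail} fails for \(A=G\) or \(A=G^2\). Every \(\zeta_i\) left undefined by stopping is set to zero.

If we have not stopped, then \(\|G\|\le m^{-3/8}\) and~\eqref{tail} give \(y^*Gy\le\phi+2\epsilon<1\) and \(y^*G^2y\le4m^{-5/8}\). Hence \(u_i+h>\lambda_{\max}(S_{i+1})\). The Sherman--Morrison formula and the inequality \(\Tr G\le\phi_i-h\Tr G^2\) yield
\[
\Tr(u_i+h-S_{i+1})^{-1}=\Tr G+\frac{y^*G^2y}{1-y^*Gy}\le\phi_i+\zeta_i .
\]
Set \(u_{i+1}=u_i+h+t_i\), where \(t_i\ge0\) is the smallest shift that restores~\eqref{inv}. During this shift the trace of the resolvent decreases at rate at least \(m^{-3/4}\), so
\[
\phi_{i+1}\le\phi_i+\zeta_i-m^{-3/4}t_i .
\]

By Doob's inequality, all partial sums of the \(\zeta_i\) are at most \(\epsilon\) with probability \(1-O(nm^{-5/4})\). The probability that~\eqref{tail} fails at some step is at most \(2nm^{-2}\). So with high probability the construction never stops, and then \(\phi_n>0\) gives \(\sum_it_i\le m^{3/4}\). Consequently
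\[
\frac{\lambda_{\max}(S_n)}n\le\frac{u_n}n\le\frac\gamma\phi+h+o(1).
\]
As \(\epsilon\to0\), the number \(\gamma/\phi+h\) tends to \(\gamma/\phi+1/(1-\phi)=(1+\sqrt\gamma)^2\).
\end{proof}

\end{document}
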